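# Non-stationary Online Learning for Mixable Losses: A Short Proof via Suffix Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curvature of the losses helps an online learner follow a moving comparator. Zhang, Zhao and Sugiyama (2025) proved that, for smooth mixable losses, fixed share with a Gaussian prior has dynamic regret $\mathcal O\big(d\log T\,(1+T^{1/3}P_T^{2/3})\big)$, where $d$ is the dimension, $T$ the horizon and $P_T$ the path length of the comparators. We give a short, self-contained proof for the same algorithm under the same assumptions. Earlier arguments replace the comparator path by a stand-in, such as an offline optimum, a sequence of Gaussians or a random switching sequence. Ours needs none. One gradient step shows that the largest regret over a suffix of the past, less a small charge per round, is a Lipschitz function of the comparator. The theorem follows by telescoping. The proof also lowers the coefficient of $T^{1/3}P_T^{2/3}$ to $(d\log T)^{2/3}$.

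## 1. Introduction

When the environment drifts, a learner should be compared with a model that can drift too. Suppose the learner suffers loss $\ell_t$ in round $t\in[T]$, while a parameter $u$ in a convex set $\mathcal W\subset\mathbb R^d$ would have suffered $f_t(u)$. The *dynamic regret* against $u_1,\dots,u_T\in\mathcal W$ and the *path length* of this sequence are (Zinkevich, 2003)

$$
\text{D-Reg}_T=\sum_{t=1}^T\big(\ell_t-f_t(u_t)\big),\qquad P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|.
$$

Vector norms are Euclidean. The learner does not know $P_T$, and its guarantee must hold for all sequences at once.

For convex losses the optimal rate is $\sqrt{T(1+P_T)}$ (Zhang et al., 2018). Baby and Wang (2021, 2022) obtained $\widetilde{\mathcal O}(1+T^{1/3}P_T^{2/3})$ for exp-concave losses in fixed dimension, by studying the KKT conditions of an offline problem. Zhang et al. (2025) reached this rate through mixability, with linear dependence on $d$. Their Theorem 1 is the result we reprove.

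Three later papers treat exp-concave losses. Wang et al. (2026a) reduce dynamic regret to switching regret, and Wang et al. (2026b) reduce it to interval regret on an enlarged domain. Both obtain the factor $d^{2/3}$. Li et al. (2026) obtain the optimal $d^{1/3}$ with a new algorithm and a longer analysis. As Table 1 shows, each of these proofs passes through a stand-in for the comparator path, whose properties must then be established.

**Table 1.** Proofs of the $T^{1/3}P_T^{2/3}$ rate. The last column gives the coefficient of this term, up to logarithms.

| Work | Losses | Stand-in for $u_1,\dots,u_T$ | Factor |
|---|---|---|---|
| Baby and Wang (2022) | exp-concave | offline optimum, with a partition of time | $d^{10/3}$ |
| Zhang et al. (2025) | smooth mixable; exp-concave | sequence of Gaussians | $d$ |
| Wang et al. (2026a) | exp-concave | random switching sequence | $d^{2/3}$ |
| Wang et al. (2026b) | exp-concave | interval comparators in a larger ball | $d^{2/3}$ |
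| Li et al. (2026) | exp-concave | Gaussians, with a partition of time | $d^{1/3}$ |
| This paper | smooth mixable; exp-concave | none | $d^{2/3}$ |

**Our Results.** Section 3 proves the theorem of Zhang et al. (2025), with explicit constants, from one observation. Suppose the regret on an interval $I$ is at most $L$ against every fixed point within distance $\varepsilon$ of $\mathcal W$. If the losses are $\beta$-smooth, then at any point of $\mathcal W$ where this regret is at least $\beta\varepsilon^2|I|/2$, its slope is at most $L/\varepsilon$. Otherwise a step of length $\varepsilon$ uphill would push it above $L$. Subtracting the threshold and maximizing over suffixes therefore gives a Lipschitz potential, which telescopes along any comparator path.

Section 4 specializes the theorem and compares the proof with its predecessors. Section 5 deduces the same rate for proper learning with general exp-concave losses.

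## 2. Preliminaries

We use two notions of curvature.

**Definition 1 (Exp-concavity).** A function $f$ is $\eta$-exp-concave on $\mathcal W$ if $e^{-\eta f}$ is concave there. It is then also $\alpha$-exp-concave for $0<\alpha\le\eta$.

**Definition 2 (Mixability; see Vovk, 2001).** A loss $\ell(z,y)$ is $\eta$-mixable if for every random prediction $Z$ there is a prediction $z$ such that $\mathbb E\,e^{-\eta\ell(Z,y)}\le e^{-\eta\ell(z,y)}$ for all labels $y$.

**Example 1 (Squared Loss).** For $|y|\le B$, the loss $(z-y)^2$ is $1/(2B^2)$-mixable on $[-B,B]$ (Vovk, 2001). The same holds on $\mathbb R$, since clipping $Z$ to $[-B,B]$ can only reduce its loss.

**Example 2 (Logistic Loss).** For $y=\pm1$, the loss $\ln(1+e^{-yz})$ is $1$-mixable. Choosing $z$ with $(1+e^{-z})^{-1}=\mathbb E(1+e^{-Z})^{-1}$ gives equality for both labels.

## 3. Proposed Analysis for Online Prediction

We state the setting and the theorem, and then give the complete proof.

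### 3.1 Problem Setup

In round $t$ the learner sees a feature $x_t$, predicts $z_t$, and receives a label $y_t$. Its loss is $\ell_t=\ell(z_t,y_t)$. A parameter $u$ has loss $f_t(u)=\ell(h(u,x_t),y_t)$, where $h$ is a fixed model. The prediction $z_t$ need not come from this model. We take $T\ge2$ and make the three assumptions of Zhang et al. (2025).

**Assumption 1 (Bounded Domain).** $\mathcal W$ is a compact convex set of diameter at most $D$.

**Assumption 2 (Smoothness).** Each $f_t$ is $\beta$-smooth on $\mathbb R^d$. We use only differentiability and the inequality

$$
f_t(v)\le f_t(u)+\langle\nabla f_t(u),v-u\rangle+\tfrac\beta2\|v-u\|^2\qquad(u,v\in\mathbb R^d).
$$

**Assumption 3 (Mixability).** The loss $\ell$ is $\eta$-mixable.

### 3.2 Algorithm and Guarantee

The algorithm is that of Zhang et al. (2025), a continuous form of fixed share (Herbster and Warmuth, 1998).

> **Algorithm 1 (Fixed share with a Gaussian prior).** Fix $w_0\in\mathcal W$ and $\mu=1/T$. Let $N_0$ be the density of $\mathcal N(w_0,I_d)$, and set $p_1=N_0$. For $t=1,\dots,T$:
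>
> 1. Using Assumption 3, predict $z_t$ so that, whatever the label,
> $$\mathbb E_{u\sim p_t}\,e^{-\eta f_t(u)}\le e^{-\eta\ell_t}.\tag{1}$$
> 2. After seeing $f_t$, set
> $$\tilde p_{t+1}=\frac{p_t\,e^{-\eta f_t}}{\mathbb E_{u\sim p_t}\,e^{-\eta f_t(u)}},\qquad p_{t+1}=(1-\mu)\tilde p_{t+1}+\mu N_0.\tag{2}$$

**Theorem 1.** *Let $A=\ln(eT)+\frac d2\ln(1+\eta\beta T)+D^2$. Under Assumptions 1–3, Algorithm 1 satisfies, for all $u_1,\dots,u_T\in\mathcal W$,*

$$
\text{D-Reg}_T\le\frac{2A}{\eta}+\Big(\frac2\eta+\frac\beta2\Big)A^{2/3}\,T^{1/3}P_T^{2/3}.
$$

For fixed $\eta,\beta,D$ we have $1\le A=\mathcal O(d\log T)$. Hence $\text{D-Reg}_T=\mathcal O\big(d\log T\,(1+T^{1/3}P_T^{2/3})\big)$, which is Theorem 1 of Zhang et al. (2025).

### 3.3 Analysis of Algorithm 1

For an interval $I=[s,t]$ of rounds, let $R_I(u)=\sum_{i\in I}(\ell_i-f_i(u))$ be the regret on $I$ against a fixed point $u$. Summing Assumption 2 over $I$ gives

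$$
R_I(u+x)\ge R_I(u)+\langle\nabla R_I(u),x\rangle-\tfrac{\beta|I|}{2}\|x\|^2.\tag{3}
$$

**① Bounding the regret on an interval.** This step is standard.

**Lemma 1.** *For every interval $I$ and every $v\in\mathbb R^d$,*

$$
\eta R_I(v)\le\ln(eT)+\tfrac d2\ln(1+\eta\beta T)+\tfrac12\|v-w_0\|^2.
$$

*Proof.* Let $I=[s,t]$. By (1) and (2), we have pointwise

$$
p_s\ge\mu N_0,\qquad \tilde p_{i+1}\ge p_i\,e^{\eta(\ell_i-f_i)},\qquad p_{i+1}\ge(1-\mu)\tilde p_{i+1}.
$$

Chaining these and using $(1-1/T)^{T-1}\ge1/e$ gives $\tilde p_{t+1}\ge N_0\,e^{\eta R_I}/(eT)$. Since $\tilde p_{t+1}$ is a density, $\int N_0\,e^{\eta R_I}\le eT$.

Put $F(u)=\eta R_I(u)-\frac12\|u-w_0\|^2$ and $\lambda=1+\eta\beta T$. By (3), $F(v+x)\ge F(v)+\langle\nabla F(v),x\rangle-\frac\lambda2\|x\|^2$. Using $e^a\ge1+a$,

$$
eT\ge\int\frac{e^{F(v+x)}}{(2\pi)^{d/2}}\,dx\ge e^{F(v)}\int\big(1+\langle\nabla F(v),x\rangle\big)\frac{e^{-\lambda\|x\|^2/2}}{(2\pi)^{d/2}}\,dx=e^{F(v)}\lambda^{-d/2}.
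$$

Take logarithms. ∎

**② Telescoping the suffix regret.** This step handles the motion of the comparator and does not refer to the algorithm.

**Lemma 2.** *Let $L,\varepsilon>0$. Suppose $R_I(v)\le L$ for every interval $I$ and every $v$ within distance $\varepsilon$ of $\mathcal W$. Then*

$$
\text{D-Reg}_T\le L+\frac L\varepsilon P_T+\frac{\beta\varepsilon^2}{2}T.
$$

*Proof.* Put $c=\beta\varepsilon^2/2$ and $S_I=R_I-c|I|$. For $u\in\mathcal W$, maximizing the right side of (3) over $\|x\|=\varepsilon$ gives

$$
S_I(u)+\varepsilon\|\nabla S_I(u)\|\le L.\tag{4}
$$

So on $\mathcal W$ we have $S_I\le L$, and $\|\nabla S_I\|\le L/\varepsilon$ wherever $S_I\ge0$. Hence $\max\{0,S_I\}$ is $(L/\varepsilon)$-Lipschitz on the convex set $\mathcal W$. (On a segment that starts where $S_I>0$, apply the mean value theorem up to the first zero of $S_I$, or up to the other endpoint if there is no zero.) The potential

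$$
V_t=\max\{0,\ S_{[1,t]},\ S_{[2,t]},\ \dots,\ S_{[t,t]}\},\qquad V_0=0,
$$

is therefore $(L/\varepsilon)$-Lipschitz and at most $L$ on $\mathcal W$. By its definition,

$$
V_t=\max\{0,\ V_{t-1}+\ell_t-f_t-c\}.\tag{5}
$$

Evaluating (5) at $u_t$ and summing,

$$
\begin{aligned}
\text{D-Reg}_T-cT&\le\sum_{t=1}^T\big(V_t(u_t)-V_{t-1}(u_t)\big)\\
&=V_T(u_T)+\sum_{t=1}^{T-1}\big(V_t(u_t)-V_t(u_{t+1})\big)\le L+\frac L\varepsilon P_T.\qquad∎
\end{aligned}
$$

**③ Choosing the step.**

*Proof of Theorem 1.* If $P_T=0$, apply Lemma 1 with $I=[1,T]$. Otherwise let $\varepsilon=(AP_T/T)^{1/3}$. Since $P_T/T\le D\le\sqrt A$, we have $\varepsilon^2\le A$. Every $v$ within distance $\varepsilon$ of $\mathcal W$ satisfies $\frac12\|v-w_0\|^2\le D^2+\varepsilon^2$, so Lemma 1 gives $\eta R_I(v)\le A+\varepsilon^2\le2A$. Apply Lemma 2 with $L=2A/\eta$, and note that $AP_T/\varepsilon=T\varepsilon^2=A^{2/3}T^{1/3}P_T^{2/3}$. ∎

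**Remark 1 (Sources of the Ingredients).** Lemma 1 combines the interval guarantee of fixed share (Hazan and Seshadhri, 2009; Adamskiy et al., 2016) with the usual regret bound for a Gaussian prior (Vovk, 2001; Kakade and Ng, 2004). Inequality (4) is a form of the familiar self-bounding property of smooth functions. Baby and Wang (2021) already compare with a point one gradient step away, in an enlarged domain. Recursion (5) is that of Lindley (1952) and of the CUSUM statistic (Page, 1954).

Charging path length to a Lipschitz potential goes back to Zinkevich (2003). Zhang et al. (2025) and Li et al. (2026) use potentials built from the KL divergence, and the latter also discard prefixes of negative excess regret. The step that we have not found in earlier work is that (4) makes the potential (5) Lipschitz, with no smoothing.

## 4. Instantiation to Curved Losses

### 4.1 Squared, Least-Squares and Logistic Losses

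Let $\|x_t\|\le X$. Examples 1 and 2 give $\eta$, and the second derivatives give $\beta$:

| $f_t(u)$ | Labels | $\eta$ | $\beta$ |
|---|---|---|---|
| $(u-y_t)^2$, with $d=1$ | $[-B,B]$ | $1/(2B^2)$ | $2$ |
| $(\langle u,x_t\rangle-y_t)^2$ | $[-B,B]$ | $1/(2B^2)$ | $2X^2$ |
| $\ln(1+e^{-y_t\langle u,x_t\rangle})$ | $\pm1$ | $1$ | $X^2/4$ |

Substituting in Theorem 1 recovers the guarantees of Corollaries 1–3 of Zhang et al. (2025).

**Corollary 1.** *For each of these losses, Algorithm 1 has dynamic regret $\mathcal O\big(d\log T+(d\log T)^{2/3}T^{1/3}P_T^{2/3}\big)$, with a constant depending only on $B,X,D$.*

### 4.2 Comparison with Earlier Proofs

**The original proof.** Zhang et al. (2025) compete with Gaussians $Q_t=\mathcal N(u_t,\sigma^2I_d)$ and must control $\int(Q_t-Q_{t-1})\ln(1/p_t)$. They split $\mathbb R^d$ into three regions, bound $p_t$ through an equivalence with follow-the-leading-history, estimate a Gaussian tail integral, and apply Pinsker's inequality. Of this, we keep only a Gaussian integral like the one in their density bound.

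**The random-sequence reduction.** To our knowledge, the simplest existing route is that of Wang et al. (2026a). They do not analyze Algorithm 1, but their Theorem 2, applied with the bound $L(1+J)$ for comparators with $J$ switches, gives the inequality of Lemma 2 when interval regret is bounded on a doubled ball. That inequality and the exponent $2/3$ of $d$ should thus be credited to them.

Their route would need Lemma 1 as well, so the two proofs differ in step ②. They design a random process that jumps rarely and overshoots to compensate. They verify four properties of it: its range, mean, variance and expected number of switches. They then apply a switching guarantee to each realization and average the approximation error. In our proof, inequality (4) and a telescoping sum replace the construction and all four verifications.

**The interval reduction.** Wang et al. (2026b) state their reduction for convex losses with bounded gradients, passed through a surrogate. They show that interval regret on $\mathcal W$ alone does not imply the optimal rate, which explains the $\varepsilon$-neighborhood in Lemma 2. They also show by duality that every bound deducible from interval regret is certified by a weighted cover of $[T]$ by intervals. A random switching sequence is such a cover. The potential (5) proves the bound without producing one.

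## 5. Extension to General OCO

In online convex optimization (OCO) the learner must play a point $w_t\in\mathcal W$, and $\ell_t=f_t(w_t)$. Following Zhang et al. (2025), we replace Assumptions 2 and 3 by two conditions on $\mathcal W$ alone, with $D,G>0$.

**Assumption 4 (Exp-concavity).** Each $f_t$ is $\eta$-exp-concave on $\mathcal W$.

**Assumption 5 (Bounded Gradient).** Each $f_t$ satisfies $\|\nabla f_t\|\le G$ on $\mathcal W$.

Their Theorem 3 handles this setting by adding a KL projection onto Gaussian mixtures and repeating the analysis. We do not analyze that algorithm. We obtain its guarantee for a different one, as a consequence of Theorem 1. This is possible because Section 3.3 uses only (1), (2) and Assumptions 1 and 2, so it applies to nonconvex surrogate losses.

Translate so that $w_0=0\in\mathcal W$, and let $\alpha=\min\{\eta,1/(16GD)\}$. Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. The map $\psi(u)=\chi(\|u\|^2/D^2)\,u$ is the identity on $\mathcal W$, and $\|\psi\|\le2D$ everywhere.

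> **Algorithm 2 (Proper fixed share).** Set $p_1=N_0$ and $\mu=1/T$. For $t=1,\dots,T$:
>
> 1. Let $m_t=\mathbb E_{u\sim p_t}\psi(u)$. Play the Euclidean projection $w_t$ of $m_t$ onto $\mathcal W$.
> 2. Let $a_t=\nabla f_t(w_t)+Gn_t$, where $n_t$ is the unit vector along $m_t-w_t$, or $0$ if $m_t=w_t$.
> 3. Apply update (2) with $\alpha$ in place of $\eta$, and with $f_t$ replaced by
> $$\tilde f_t=-\tfrac1\alpha\ln q_t,\qquad q_t(u)=1+\alpha\langle a_t,m_t-\psi(u)\rangle.$$

The gradient correction in step 2 is the constraint reduction of Cutkosky and Orabona (2018), variants of which are used by Wang et al. (2026a, 2026b). The weight $q_t$ follows the Prod update of Cesa-Bianchi et al. (2007).

**Theorem 2.** *Under Assumptions 1, 4 and 5, Algorithm 2 plays in $\mathcal W$ and satisfies, for all $u_1,\dots,u_T\in\mathcal W$,*

$$
\text{D-Reg}_T=\mathcal O\big(d\log T+(d\log T)^{2/3}T^{1/3}P_T^{2/3}\big),
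$$

*with a constant depending only on $\eta,G,D$.*

The proof is in Appendix A. Algorithm 2 computes an integral in each round, and we make no claim about its running time. The three 2026 papers in Table 1 give efficient algorithms for this setting.

## 6. Conclusion

The dynamic regret bound for Gaussian fixed share follows from a Gaussian integral, a gradient step and a telescoping sum. The last two apply to any learner with smooth losses whose interval regret is bounded near the comparator set. We leave open whether an equally short argument gives the factor $d^{1/3}$ of Li et al. (2026) for exp-concave losses.

## Appendix A. Omitted Proof for Section 5

*Proof of Theorem 2.* We check that Theorem 1 applies to the losses $\tilde f_t$, with rate $\alpha$ and learner's loss $0$, and that the resulting regret dominates the true one.

**① Condition (1).** Since $\|a_t\|\le2G$ and $\|m_t-\psi(u)\|\le4D$, we have $q_t\ge1/2$ on $\mathbb R^d$, so $\tilde f_t$ is well defined. By the choice of $m_t$,

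$$
\mathbb E_{u\sim p_t}\,e^{-\alpha\tilde f_t(u)}=\mathbb E_{u\sim p_t}\,q_t(u)=1.
$$

**② Smoothness.** Write $a=a_t$ and $\phi(u)=\langle a,\psi(u)\rangle$. With $\chi$ and its derivatives evaluated at $\|u\|^2/D^2$,

$$
\begin{aligned}
\nabla\phi&=\chi\,a+\frac{2\chi'}{D^2}\langle a,u\rangle u,\\
\nabla^2\phi&=\frac{2\chi'}{D^2}\big(au^\top+ua^\top+\langle a,u\rangle I_d\big)+\frac{4\chi''}{D^4}\langle a,u\rangle uu^\top.
\end{aligned}
$$

Both vanish for $\|u\|\ge2D$. Hence $\|\nabla\phi\|\le CG$ and $\|\nabla^2\phi\|_{\rm op}\le CG/D$, where $C$ depends only on the fixed function $\chi$. Therefore

$$
\|\nabla^2\tilde f_t\|_{\rm op}=\Big\|\frac{\nabla^2\phi}{q_t}+\frac{\alpha\,\nabla\phi\nabla\phi^\top}{q_t^2}\Big\|_{\rm op}\le\frac{2CG}{D}+4\alpha C^2G^2=:\beta,
$$

which does not depend on $d$ or $T$.

**③ Domination.** Let $u\in\mathcal W$ and $g_t=\nabla f_t(w_t)$. Then

$$
\langle a_t,m_t-u\rangle-\langle g_t,w_t-u\rangle=\big[\langle g_t,m_t-w_t\rangle+G\|m_t-w_t\|\big]+G\langle n_t,w_t-u\rangle\ge0.
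$$

The bracket is nonnegative by Cauchy–Schwarz, and the last term is nonnegative because $w_t$ is the projection of $m_t$. The tangent inequality for the concave function $e^{-\alpha f_t}$ at $w_t$, together with $\psi(u)=u$, now gives

$$
e^{\alpha(f_t(w_t)-f_t(u))}\le1+\alpha\langle g_t,w_t-u\rangle\le q_t(u).
$$

Thus $f_t(w_t)-f_t(u)\le0-\tilde f_t(u)$. Set $u=u_t$, sum over $t$, and apply Theorem 1 with parameters $\alpha$ and $\beta$. ∎
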